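\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Causal Rank-Constrained Approximations of Hilbert--Schmidt Operators from Point Samples and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
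\maketitle

\begin{abstract}
Let $M$ be a Hilbert--Schmidt operator that maps a separable Hilbert space to signals on a time-ordered index set. We ask for the least number $r$ of point samples from which the signals can be reconstructed causally, i.e.\ without using future samples, with operator norm error at most $\eps$. For every such $M$ and every time ordering we prove that
\begin{align*}
r\leq \frac{\log\det\left(I+(z-1)\eps^{-2}M^*M\right)}{\log z}\qquad\text{for all } z>1,
\end{align*}
together with a companion bound for $z\leq1$. We then show that the best of these bounds is asymptotically exact in the worst case over all operators whose singular values lie below a given positive profile, as that profile is dilated. In particular, if the singular values satisfy $\sigma_j\leq j^{-\beta}$ with $\beta>1/2$, then the worst-case number of samples is $(\kappa_\beta+o(1))\eps^{-1/\beta}$ as $\eps\to0$. The constant is explicit, with $\kappa_1\approx3.90$ and $\kappa_\beta\to e$ as $\beta\to\infty$. Thus, at these decay rates, the optimal rank-constrained filters of Carere and Lie, which need the entire signal, can be replaced by real-time filters at the cost of a constant factor in the rank. We apply the results to recovery in reproducing kernel Hilbert spaces with finite trace and to mean square reconstruction of random signals.
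\end{abstract}

\section{Introduction}
\label{sec:intro}
This work concerns the rank-constrained approximation problem
\begin{align}
r(M,\eps):=\min\{r:\ \norm{M-X}\leq\eps\text{ for a causal sampling operator $X$ with $r$ nodes}\},
\label{eqn:problem}
\end{align}
in the operator norm $\norm{\cdot}$. Here $M$ is a Hilbert--Schmidt operator from a Hilbert space $\HH$ to a space $L^2(K)$ of signals, and every index $\alpha\in K$ carries a time $\tau(\alpha)$. A causal sampling operator with nodes $\alpha_1,\ldots,\alpha_r\in K$ has the form
\begin{align}
Xh=\sum_{i=1}^r (Mh)(\alpha_i)\,u_i,\qquad u_i\in L^2(K),\quad u_i=0\text{ on }\{\tau<\tau(\alpha_i)\}.
\label{eqn:causal_operator}
\end{align}
In words, the signal $Mh$ is read at $r$ points, and each reading may influence the reconstruction only from the moment at which it is taken.

Our starting point is the work of Carere and Lie \cite{CL}. They minimise $\norm{M-BXC}_{L_2}$ over operators $X$ of rank at most $r$ between separable Hilbert spaces, extending the matrix results of \cite{Son,FT}, and they derive optimal rank-$r$ filters for signals indexed by a set such as $K=[0,1]$. These filters come from a truncated singular value decomposition (SVD). The $r$ numbers that they retain depend in general on the whole signal, including its future, and the optimal operators can be unbounded. A device that works in real time cannot apply such a filter. It is then natural to ask how much the rank must grow if the retained numbers are signal values and the reconstruction is causal. The answer cannot be read off from $\sigma_{r+1}(M)$, as a $2\times2$ matrix shows. We prove that, in the worst case and asymptotically, it is given by a Fredholm determinant.

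\subsection{Contributions of this work}
The theoretical results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} bounds $r(M,\eps)$ in terms of the singular values of $M$ alone. It holds for every Hilbert--Schmidt operator, every $\sigma$-finite index space and every measurable time function, and it contains no unspecified constant. The proof gives a rule for choosing the nodes and a recursion for the reconstruction.
\item Theorem \ref{thm:sharp} shows that this bound is the asymptotically exact worst case for every positive nonincreasing profile $f$ with $f(0+)>1$ and $\int\log(1+f)<\infty$. The worst case is taken over all $M$ with $\sigma_j(M)^2\leq\eps^2f(j/L)$, and $L\to\infty$. The lower bound holds even though the nodes may be chosen with full knowledge of $M$.
\item Corollary \ref{cor:power} identifies the exact worst-case constant under the condition $\sigma_j(M)\leq j^{-\beta}$, $\beta>1/2$, namely
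\begin{align}
\kappa_\beta:=\frac{\pi}{\sin(\pi/(2\beta))}\,\min_{z>1}\frac{(z-1)^{1/(2\beta)}}{\log z}.
\label{eqn:kappa}
\end{align}
\end{itemize}
In Section \ref{sec:applications} we apply these results to reproducing kernel Hilbert spaces (RKHSs) and to a causal form of the signal processing problem in \cite[Section 6]{CL}. In both settings, and for polynomially decaying singular values, past samples achieve the same rate as unrestricted linear functionals. For the mean square error we obtain the rate but do not determine the best constant.

\subsection{Related literature}
Generalised rank-constrained approximation in operator norm is treated for matrices in \cite{SR}. Causal filters and rank-constrained filters are both discussed in \cite{TH}, and causal reconstruction from a prescribed family of samples is studied in \cite{MEP}. In \eqref{eqn:problem} the nodes are part of the optimisation.

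Without causality, \eqref{eqn:problem} is the problem of sampling recovery. Krieg and Ullrich \cite{KU} showed that, in an RKHS with finite trace, function values achieve the polynomial order of the singular values. Dolbeault, Krieg and Ullrich \cite{DKU} removed the remaining logarithm by means of the solution of the Kadison--Singer problem \cite{MSS}. Their bound is optimal up to constants by \cite{HKNV}, and constructive versions are given in \cite{CDKU}. These methods use all samples to reconstruct the signal at any point. Our upper bound gives the same polynomial order under causality, and our lower bound identifies the leading constant.

The closest earlier result that respects an ordering is the online row sampling of Cohen, Musco and Pachocki \cite{CMP}. For a matrix $A$ with $d$ columns they obtain a spectral approximation with relative error $\eta$ and additive error $\delta$ from $O(\eta^{-2}d\log(\eta\norm{A}^2/\delta))$ rows. They use determinant potentials and the barrier method of \cite{BSS}, and they show that this order is optimal for algorithms that do not know the future rows. A spectral approximation of every initial segment of rows implies condition \eqref{eqn:necessary} below, so their work already points to a log-determinant up to constants. Theorems \ref{thm:main} and \ref{thm:sharp} give the exact function of the spectrum. General linear features are considered in online principal component analysis \cite{BGKL}.

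Several of our tools have well-known ancestors. Averaging determinants over a new node is the idea behind volume sampling \cite{DRVW} and interlacing families \cite{MSS}. If $0\leq G\leq I$, then $\det(I+(z-1)G)$ is the generating function of the number of points of a determinantal process \cite{Mac}; we use this expression when $\norm{G}>1$. Lemma \ref{lemma:reconstruction} is a form of the $H^\infty$ filter \cite{HSK} and is related to Arveson's distance formula \cite{Arv}. The lower bound uses the resolvent method of \cite{SB} and concentration of spectral measures in the spirit of \cite{GZ}.

\subsection{Notation}
Hilbert spaces are separable, and real or complex. We write $\norm{\cdot}_{L_2}$ for the Hilbert--Schmidt norm, $\sigma_1(M)\geq\sigma_2(M)\geq\ldots$ for the singular values of $M$, and $m\otimes m$ for the map $h\mapsto\langle h,m\rangle m$. For a closed subspace $W$, $P_W$ is the orthogonal projector onto $W$ and $A_W:=P_WA|_W$ is the compression of $A$. We call $A$ `positive definite on $W$' if $A_W\geq cI$ for some $c>0$. For $\lambda\geq0$ and $z>0$ we define
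\begin{align}
\psi_\lambda(z):=\frac{z\lambda}{1+(z-1)\lambda},\qquad
F_\lambda(z):=\log(1+(z-1)\lambda)=\int_1^z\psi_\lambda(u)\frac{\mathrm{d}u}{u},
\label{eqn:psi}
\end{align}
with $\psi_\lambda(z):=\infty$ if $1+(z-1)\lambda\leq0$, and
\begin{align}
\varphi_\lambda(z):=\begin{cases}F_\lambda(z)/\log z,& z>1,\\ \psi_\lambda(z),& z\leq1.\end{cases}
\label{eqn:phi}
\end{align}
As a map into $[0,\infty]$, $\varphi_\lambda(z)$ is continuous in both variables and nondecreasing in $\lambda$.

\subsection{Outline}
Section \ref{sec:matrices} illustrates the problem for matrices. Section \ref{sec:main} contains the upper bound, and Section \ref{sec:sharp} proves its optimality. Applications follow in Section \ref{sec:applications}. Appendix \ref{sec:elements} lists the classical facts that we use, and Appendix \ref{sec:proofs} proves two technical lemmas.

\section{Causal sampling for matrices}
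\label{sec:matrices}
A matrix $M$ with $N$ rows fits into \eqref{eqn:problem} with $K=\{1,\ldots,N\}$, the counting measure $\mu$ and $\tau(\alpha)=\alpha$. Choosing nodes then means choosing rows, and every row of $X$ must be a combination of chosen rows that do not come after it.

All our lower bounds rest on one observation, which is valid for general $K$. If $Mh$ vanishes at all nodes up to time $t$, then $Xh$ vanishes up to time $t$. Hence $\norm{M-X}\leq\eps$ implies, for every $t$,
\begin{align}
\int_{\{\tau\leq t\}}\abs{Mh}^2\dd\mu\leq\eps^2\norm{h}^2\quad\text{whenever }(Mh)(\alpha_i)=0\text{ for all $i$ with }\tau(\alpha_i)\leq t.
\label{eqn:necessary}
\end{align}

\begin{example}
\label{ex:triangular}
Let $M=\left(\begin{smallmatrix}1&0\\a&1\end{smallmatrix}\right)$ with $a$ large. Projecting the first row onto the second gives a rank-one approximation from a single sample, with error $(1+a^2)^{-1/2}$. This approximation is not causal. Every causal approximation with one node has error at least $1$: if row $t$ is not a node, apply \eqref{eqn:necessary} to the $t$-th canonical basis vector.

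More generally, given $\sigma_1\geq\ldots\geq\sigma_N>0$, there is a lower triangular $N\times N$ matrix $M$ with these singular values whose diagonal entries all equal $(\sigma_1\cdots\sigma_N)^{1/N}$, see \cite{Horn,JHL}. The same argument shows that $r(M,\eps)=N$ for every $\eps<(\sigma_1\cdots\sigma_N)^{1/N}$.
\end{example}

Thus the sizes of the large singular values matter under causality, whereas the Eckart--Young theorem only counts those that exceed $\eps$.

\section{Causal sampling for Hilbert--Schmidt operators on separable Hilbert spaces}
\label{sec:main}
We state the upper bound in Section \ref{subsec:formulation}. Its proof has two parts: the reconstruction from given nodes in Section \ref{subsec:reconstruction}, and the choice of the nodes in Section \ref{subsec:selection}.

\subsection{Problem formulation and upper bound}
\label{subsec:formulation}
\begin{setting}
\label{setting:main}
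Let $(K,\mu)$ be a $\sigma$-finite measure space and $\tau:K\to\R$ a measurable function. Let $\HH$ be a separable Hilbert space and $m:K\to\HH$ a measurable map with $\int\norm{m}^2\dd\mu<\infty$. We define $M:\HH\to L^2(K)$ by $(Mh)(\alpha):=\langle h,m(\alpha)\rangle$, and we put
\begin{align*}
G:=M^*M,\qquad G_t:=\int_{\{\tau\leq t\}}m\otimes m\dd\mu.
\end{align*}
\end{setting}
Every Hilbert--Schmidt operator from $\HH$ to $L^2(K)$ has this form, and the choice of $m$ fixes the meaning of point values. Since $\tau$ need not be injective, the setting includes vector-valued signals and space-time fields, in continuous or discrete time.

\begin{theorem}
\label{thm:main}
In Setting \ref{setting:main}, let $\eps>0$ and $\lambda_j:=\sigma_j(M)^2/\eps^2$. Then
\begin{align}
r(M,\eps)\leq\inf_{z>0}\sum_j\varphi_{\lambda_j}(z).
\label{eqn:main}
\end{align}
In particular, $r(M,\eps)\leq\log\det(I+(z-1)\eps^{-2}M^*M)/\log z$ for every $z>1$.
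\end{theorem}

\begin{remark}[Two special cases]
The choice $z=1$ gives $r(M,\eps)\leq\norm{M}_{L_2}^2/\eps^2$. If $M$ has finite rank $N$, then as $z\to\infty$ the sum in \eqref{eqn:main} equals $N+(\sum_{j\leq N}\log\lambda_j+o(1))/\log z$. Hence $N-1$ nodes suffice for every $\eps>(\sigma_1\cdots\sigma_N)^{1/N}$. By Example \ref{ex:triangular}, this threshold is exact.
\end{remark}

Replacing $m$ by $m/\eps$, we assume $\eps=1$ for the rest of this section. The next lemma, which is proven in Appendix \ref{sec:proofs}, spreads out any instant that carries positive mass.

\begin{lemma}
\label{lemma:continuous}
For every instance $M$ of Setting \ref{setting:main} there is an instance $\tilde M$ with the same operator $G$, whose time function takes values in $[0,T]$, $T:=\tr G$, and which satisfies
\begin{align}
\tr G_t=t,\qquad 0\leq t\leq T.
\label{eqn:continuous}
\end{align}
Every causal sampling operator for $\tilde M$ yields one for $M$ with no more nodes and no larger error, in both $\norm{\cdot}$ and $\norm{\cdot}_{L_2}$.
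\end{lemma}

We therefore assume \eqref{eqn:continuous}. For $z>0$, $t\in[0,T]$, a closed subspace $W\subset\HH$ and $\alpha\in K$, let
\begin{align*}
A_z(t):=I-G+z(G-G_t),\qquad D_z(W,t):=\det A_z(t)_W,\qquad W^\alpha:=W\cap m(\alpha)^\perp.
\end{align*}
The operator $A_z(t)$ increases with $z$ and decreases with $t$. It satisfies
\begin{align*}
A_z(0)=I+(z-1)G,\qquad A_z(T)=I-G,\qquad A_1(t)=I-G_t.
\end{align*}

\begin{lemma}
\label{lemma:derivative}
Let $t<t'$ and let $A_z(t')$ be positive definite on $W$. Then
\begin{align}
\log\frac{D_z(W,t)}{D_z(W,t')}&=z\int_{\{t<\tau<t'\}}\langle A_z(\tau)_W^{-1}P_Wm,P_Wm\rangle\dd\mu,
\label{eqn:log_derivative}\\
D_z(W,t)-D_z(W,t')&=z\int_{\{t<\tau<t'\}}\norm{P_Wm(\alpha)}^2D_z(W^\alpha,\tau(\alpha))\dd\mu(\alpha).
\label{eqn:derivative}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eqn:continuous}, $G_{s'}-G_s$ has trace norm $s'-s$ for $s<s'$. The operators $A_z(s)_W^{-1}$ are bounded and norm continuous on $[t,t']$. By \eqref{eqn:det_expansion},
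\begin{align*}
\log\frac{D_z(W,s)}{D_z(W,s')}=z\int_{\{s<\tau\leq s'\}}\langle A_z(s)_W^{-1}P_Wm,P_Wm\rangle\dd\mu+O((s'-s)^2).
\end{align*}
Summing over a partition of $[t,t']$ and refining it gives \eqref{eqn:log_derivative}. In the same way we obtain $D_z(W,t)-D_z(W,t')$ as the integral in \eqref{eqn:log_derivative} with the additional factor $D_z(W,\tau)$. Cramer's rule \eqref{eqn:cramer} turns this into \eqref{eqn:derivative}.
\end{proof}

\subsection{Reconstruction from given nodes}
\label{subsec:reconstruction}
For nodes $\alpha_1,\ldots,\alpha_r$ with increasing times we write $t_i:=\tau(\alpha_i)$, $t_0:=0$, $t_{r+1}:=T$, $W_0:=\HH$ and $W_i:=W_{i-1}^{\alpha_i}$.

\begin{lemma}
\label{lemma:reconstruction}
Suppose that $W_i\neq W_{i-1}$ for $1\leq i\leq r$, and that $I-G_{t_{i+1}}$ is positive definite on $W_i$ for $0\leq i\leq r$. Then there is a causal sampling operator $X$ with these nodes such that
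\begin{align*}
\norm{M-X}\leq1,\qquad\norm{M-X}_{L_2}^2\leq\sum_{i=0}^r\log\frac{D_1(W_i,t_i)}{D_1(W_i,t_{i+1})}.
\end{align*}
\end{lemma}
\begin{proof}
Let $q_t(h):=\langle(I-G_t)h,h\rangle$. Let $a_i\in W_{i-1}$ be the multiple of $(I-G_{t_i})_{W_{i-1}}^{-1}P_{W_{i-1}}m(\alpha_i)$ for which $\langle a_i,m(\alpha_i)\rangle=1$. Then $a_i$ is orthogonal to $W_i$ with respect to $q_{t_i}$. Given $h\in\HH$, define $\hat h_0:=0$ and
\begin{align*}
\hat h_i:=\hat h_{i-1}+\big((Mh)(\alpha_i)-(M\hat h_{i-1})(\alpha_i)\big)a_i,
\end{align*}
and set $Xh:=M\hat h_i$ on $\{t_i<\tau\leq t_{i+1}\}$. Since $\hat h_i$ is a linear function of the first $i$ samples, $X$ has the form \eqref{eqn:causal_operator}.

By induction, $e_i:=h-\hat h_i$ lies in $W_i$ and is the $q_{t_i}$-orthogonal projection of $e_{i-1}$ onto $W_i$. As $q_{t_i}$ is positive on $W_{i-1}$, we have $q_{t_i}(e_i)\leq q_{t_i}(e_{i-1})$. Therefore
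\begin{align*}
\norm{Mh-Xh}^2=\sum_{i=0}^r\big(q_{t_i}(e_i)-q_{t_{i+1}}(e_i)\big)\leq q_0(h)-q_T(e_r)\leq\norm{h}^2.
\end{align*}
The same inequalities give $q_t(e_i)\leq\norm{h}^2$ for $t\geq t_i$. For $t_i<\tau(\alpha)\leq t_{i+1}$, the Cauchy--Schwarz inequality then yields
\begin{align*}
\abs{\langle e_i,m(\alpha)\rangle}^2\leq\norm{h}^2\langle A_1(\tau(\alpha))_{W_i}^{-1}P_{W_i}m(\alpha),P_{W_i}m(\alpha)\rangle.
\end{align*}
Taking the supremum over $\norm{h}\leq1$, integrating over $\alpha$ and using \eqref{eqn:log_derivative} proves the second bound.
\end{proof}

\subsection{Choice of the nodes}
\label{subsec:selection}
The nodes are chosen with the help of a ratio of two determinants. The denominator detects when a new node is needed, and the ratio limits how often this can happen.

\begin{lemma}
\label{lemma:selection}
Let $0<z_1<z_2$ and let $I+(z_1-1)G$ be positive definite. There are nodes with increasing times such that $W_i\neq W_{i-1}$ for $1\leq i\leq r$, $A_{z_1}(t_{i+1})$ is positive definite on $W_i$ for $0\leq i\leq r$, and
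\begin{align}
r\leq\frac{\sum_jF_{\lambda_j}(z_2)-\sum_jF_{\lambda_j}(z_1)}{\log z_2-\log z_1}.
\label{eqn:chord}
\end{align}
\end{lemma}
\begin{proof}
Call $(W,t)$ `safe' if $A_{z_1}(t)$ is positive definite on $W$. For a safe pair, let $\Theta(W,t):=D_{z_2}(W,t)/D_{z_1}(W,t)$. Since $A_{z_2}(t)\geq A_{z_1}(t)$, we have $\Theta(W,t)\geq1$.

We start from the safe pair $(\HH,0)$. Given a safe pair $(W,t)$, we stop if $(W,T)$ is safe. Otherwise there is a first $t^*\in(t,T]$ such that $(W,t^*)$ is not safe. Then $A_{z_1}(t^*)_W$ is nonnegative and singular, so $D_{z_1}(W,t^*)=0$ and $D_{z_2}(W,t^*)\geq0$. Letting $t'\uparrow t^*$ in \eqref{eqn:derivative} gives
\begin{align}
\begin{split}
z_1\int_{\{t<\tau<t^*\}}\norm{P_Wm(\alpha)}^2D_{z_1}(W^\alpha,\tau(\alpha))\dd\mu(\alpha)&=D_{z_1}(W,t),\\
z_2\int_{\{t<\tau<t^*\}}\norm{P_Wm(\alpha)}^2D_{z_2}(W^\alpha,\tau(\alpha))\dd\mu(\alpha)&\leq D_{z_2}(W,t).
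\end{split}
\label{eqn:averages}
\end{align}
Hence there is an $\alpha$ with $t<\tau(\alpha)<t^*$, $P_Wm(\alpha)\neq0$ and
\begin{align*}
\Theta(W^\alpha,\tau(\alpha))\leq\frac{z_1}{z_2}\Theta(W,t).
\end{align*}
We take $\alpha$ as the next node. Both $(W,\tau(\alpha))$ and $(W^\alpha,\tau(\alpha))$ are safe, and we continue from the latter. As $\Theta\geq1$, the procedure stops after $r$ steps with $(z_2/z_1)^r\leq\Theta(\HH,0)$, which is \eqref{eqn:chord}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $z_1\leq1$, then $I-G_t\geq A_{z_1}(t)$, so the nodes of Lemma \ref{lemma:selection} satisfy the hypotheses of Lemma \ref{lemma:reconstruction}. Thus $r(M,1)$ is bounded by the right-hand side of \eqref{eqn:chord}. For $z>1$ we take $z_1=1$ and $z_2=z$. For $z\leq1$ we may assume $1+(z-1)\lambda_1>0$, since otherwise the sum in \eqref{eqn:main} is infinite. We then take $z_2=z$, let $z_1\uparrow z$ and use $zF_\lambda'(z)=\psi_\lambda(z)$.
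\end{proof}

\begin{remark}[Comparison with noncausal sampling]
\label{rmk:noncausal}
For any $z_1$ in Lemma \ref{lemma:selection}, $I-G$ is positive definite on $W_r$. So $M(I-P_{W_r})$, which depends only on the samples, has error at most $1$. Without causality, $\inf_{z>0}\sum_j\psi_{\lambda_j}(z)$ nodes therefore suffice; see \cite{DKU,CDKU} for noncausal bounds. In terms of the function $x\mapsto\log\det(I+(e^x-1)G)$, the noncausal bound is the least slope of any chord, and causality requires the left endpoint of the chord to be at most $0$.
\end{remark}

\section{Optimality of the upper bound}
\label{sec:sharp}
We now show that the function $\varphi$ in Theorem \ref{thm:main} is exact. By scaling, it suffices to take $\eps=1$.

\begin{theorem}
\label{thm:sharp}
Let $f:(0,\infty)\to(0,\infty)$ be nonincreasing, with $f(0+)>1$ and $\int_0^\infty\log(1+f(y))\dd y<\infty$. For $L>0$, let $r_f(L)$ be the supremum of $r(M,1)$ over all instances of Setting \ref{setting:main} with $\sigma_j(M)^2\leq f(j/L)$ for all $j$. Then
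\begin{align}
\lim_{L\to\infty}\frac{r_f(L)}{L}=\sup_{L>0}\frac{r_f(L)}{L}=\inf_{z>0}\int_0^\infty\varphi_{f(y)}(z)\dd y.
\label{eqn:sharp}
\end{align}
The same holds if the supremum defining $r_f(L)$ is restricted to finite real matrices as in Section \ref{sec:matrices}.
\end{theorem}

For instance, let $(\lambda_j)_j$ be a positive, nonincreasing and summable sequence with $\lambda_1>1$, and take $f(y)=\lambda_{\lceil y\rceil}$. The theorem then says that \eqref{eqn:main} is asymptotically attained when every $\lambda_j$ is repeated many times. Another choice of $f$ gives the following.

\begin{corollary}
\label{cor:power}
Let $\beta>1/2$. If $\sigma_j(M)\leq j^{-\beta}$ for all $j$, then $r(M,\eps)\leq\kappa_\beta\eps^{-1/\beta}$ for all $\eps>0$, with $\kappa_\beta$ as in \eqref{eqn:kappa}. The supremum of $r(M,\eps)$ over all such $M$ is $(\kappa_\beta+o(1))\eps^{-1/\beta}$ as $\eps\to0$.
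\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:sharp} to $M/\eps$ with $f(y)=y^{-2\beta}$ and $L=\eps^{-1/\beta}$. The integral in \eqref{eqn:sharp} is infinite for $z\leq1$. For $z>1$, we have
\begin{align*}
\int_0^\infty\log(1+(z-1)y^{-2\beta})\dd y=\frac{\pi}{\sin(\pi/(2\beta))}(z-1)^{1/(2\beta)}.
\end{align*}
\end{proof}

\begin{remark}[The price of causality]
We have $\kappa_1\approx3.90$ and $\kappa_2\approx3.00$. Substituting $\log z=2\beta u$ in \eqref{eqn:kappa} shows that $\kappa_\beta\to\min_{u>0}e^u/u=e$ as $\beta\to\infty$. For $\sigma_j=j^{-1}$, a truncated SVD needs rank about $1/\eps$, and by Remark \ref{rmk:noncausal} at most $\pi/\eps$ noncausal samples are needed. So causality strictly increases the worst-case constant. The extremal operators that we construct depend on $\eps$.
\end{remark}

The upper bound in \eqref{eqn:sharp} follows from Theorem \ref{thm:main} by comparing the sum with the integral. For the lower bound we must prevent two strategies: picking unusually informative nodes, and concentrating nodes at favourable times. Gaussian rows rule out the first and reduce the problem to a scalar one, see Sections \ref{subsec:schedules} and \ref{subsec:transfer}. The second is ruled out by the constructions in Sections \ref{subsec:uniform} and \ref{subsec:pairs}.

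\subsection{Schedules}
\label{subsec:schedules}
\begin{definition}
A `schedule' consists of consecutive intervals $I_1,\ldots,I_S$ of positive length, called `slots', and of finitely many `classes'. Class $i$ has a mass $\pi_i>0$, a level $\lambda_i>0$ and a support $U_i$, which is a union of consecutive slots. We put $a_{is}:=\lambda_i\abs{I_s}/\abs{U_i}$ if $I_s\subset U_i$, and $a_{is}:=0$ otherwise.

Let $\nu\geq0$, the `noise', and $k\in[0,\infty)^S$, the `budget'. A `certificate' at slot $t$ is a vector $\omega\in[0,\infty)^t$ such that, for all $i$ and all $s\leq t$,
\begin{align}
H_i:=1+\sum_{s'\leq t}(\omega_{s'}-1)a_{is'}>0,\qquad k_s\geq\omega_s\Big(\nu\abs{I_s}+\sum_{i'}\frac{\pi_{i'}a_{i's}}{H_{i'}}\Big).
\label{eqn:certificate}
\end{align}
The budget is `admissible' if it has a certificate at every slot. The `value' of the schedule at noise $\nu$ is the infimum of $\sum_sk_s$ over all admissible budgets. The `profile' of the schedule is the left-continuous nonincreasing step function on $(0,\infty)$ obtained by listing each level $\lambda_i$ over a length $\pi_i$, followed by $0$.
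\end{definition}

A class will represent about $\pi_iL$ eigenvectors of $G$ with eigenvalue $\lambda_i$, whose signals are spread evenly over $U_i$, and $k_sL$ will be the number of nodes in slot $s$. The value is nondecreasing in $\nu$. It is multiplied by $\theta$ if we multiply all masses and all lengths by $\theta$, or all masses and the noise. Placing two schedules one after the other adds their values.

Fix a level $\lambda>1$, and abbreviate $\psi:=\psi_\lambda$, $F:=F_\lambda$ and $\ell:=1-1/\lambda$. On $(\ell,\infty)$, the function $\psi(\omega)=1+\ell/(\omega-\ell)$ is strictly convex and decreasing, with $\psi(1)=\lambda$ and $\psi'(1)=-\lambda(\lambda-1)$. We call a schedule `$c$-uniform' if all its classes have level $\lambda$ and $\sum_{i:U_i\supset I_s}\pi_i/\abs{U_i}=c$ for every slot $s$.

Both of our constructions have the same shape. The interval $[0,1]$ is divided into `blocks', each block carries a uniform schedule, and one `outer' class with mass $\pi_0$, level $\lambda_0$ and support $[0,1]$ is added. For a certificate at slot $t$ and a union of slots $J$, we write
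\begin{align*}
\nu':=\nu+\frac{\pi_0\lambda_0}{H_0},\qquad\omega(J):=\sum_{s\leq t,\ I_s\subset J}\abs{I_s}\omega_s,\qquad k(J):=\sum_{I_s\subset J}k_s,
\end{align*}
and we call $\nu'$ the `effective noise' of the certificate.

\begin{lemma}
\label{lemma:blocks}
Let $k$ be admissible for such a schedule, and let $J$ be a block or a union of consecutive blocks whose schedules together are $c$-uniform.
\begin{enumerate}
\item[(a)] Every certificate satisfies $k(J)\geq\nu'\omega(J)$.
\item[(b)] If $J$ ends no later than the slot of the certificate, then $\bar\omega:=\omega(J)/\abs{J}$ satisfies $\bar\omega>\ell$ and $k(J)/\abs{J}\geq c\psi(\bar\omega)+\nu'\bar\omega$.
\item[(c)] If all certificates at slots in $J$ have $\nu'\geq\nu_*$, then $k(J)$ is at least the value at noise $\nu_*$ of the uniform schedule on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the slots in $J$, \eqref{eqn:certificate} is the condition for the uniform schedule on $J$ with noise $\nu'$. This gives (a) and (c). In (b), let $\bar\omega_i:=\omega(U_i)/\abs{U_i}$ for each class of that schedule. Then $H_i=1+(\bar\omega_i-1)\lambda>0$, and summing \eqref{eqn:certificate} over the slots in $J$ gives $k(J)\geq\nu'\omega(J)+\sum_i\pi_i\psi(\bar\omega_i)$. Uniformity means that $\sum_i\pi_i=c\abs{J}$ and $\sum_i\pi_i\bar\omega_i=c\,\omega(J)$. Jensen's inequality concludes the proof.
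\end{proof}

\subsection{From schedules to matrices}
\label{subsec:transfer}
Given a schedule and $L>0$, let $\HH_0:=\bigoplus_i\R^{\lfloor\pi_iL\rfloor}$, let $P_i$ be the projector onto the $i$-th summand, and let $\Sigma_s:=\sum_ia_{is}P_i$. A `row of type $s$' is a centred Gaussian vector in $\HH_0$ with covariance $\Sigma_s/L$. The following lemma is proven in Appendix \ref{sec:proofs}.

\begin{lemma}
\label{lemma:resolvent}
Fix a slot $t$ and $C_0,\delta>0$. Along a sequence $L\to\infty$, let $\Gamma$ be a matrix with independent rows, of which $(k_s+o(1))L$ have type $s$, for $s\leq t$. Put $Y:=I-\sum_{s\leq t}\Sigma_s+C_0\Gamma^*\Gamma$. If $\mathbb{P}(Y\geq\delta I)\geq e^{-CL}$ for some constant $C$, then $k$ has a certificate at slot $t$ with noise $0$.
\end{lemma}

\begin{lemma}
\label{lemma:transfer}
Let a schedule have profile $f_0$ and value $v$ at noise $0$, and let $0<\delta<1/4$. There is a constant $\Lambda$ with the following property. For every $\eta>0$ and all sufficiently large $L$, there is a real matrix $M$ with at most $\Lambda L$ rows such that
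\begin{align*}
\sigma_j(M)^2\leq(1+\delta)f_0(j/L)+\eta\quad\text{for all }j,\qquad r(M,\sqrt{1-2\delta})\geq(v-\delta)L.
\end{align*}
\end{lemma}
\begin{proof}
For each slot $s$, draw $N:=\lceil\Lambda_0L\rceil$ independent rows $\gamma_\alpha$ of type $s$, and order all $SN$ rows by slot. We put $\Lambda:=S(\Lambda_0+1)$. By \eqref{eqn:wishart}, we can fix $\Lambda_0\geq1$ so that, for large $L$ and with probability at least $1/2$,
\begin{align}
(1-\delta)\Sigma_s\leq\frac LN\sum_{\alpha\text{ in slot }s}\gamma_\alpha\otimes\gamma_\alpha\leq(1+\delta)\Sigma_s\quad\text{for all }s.
\label{eqn:good_event}
\end{align}
Let $M$ be the matrix with rows $m(\alpha):=(\sqrt{L/N}\gamma_\alpha,\sqrt\eta\,e_\alpha)\in\HH_0\oplus\R^{SN}$, where $(e_\alpha)_\alpha$ is the canonical basis. The second component adds $\eta I$ to $MM^*$, so \eqref{eqn:good_event} implies the bound on the singular values.

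Suppose that \eqref{eqn:good_event} holds and that some set of nodes achieves the error $\sqrt{1-2\delta}$. Fix a slot $t$ and let $\Gamma_t$ have as its rows the $\gamma_\alpha$ of the nodes in slots up to $t$. Given $w\in\HH_0$, define $w'\in\R^{SN}$ by $w'_\alpha:=-\sqrt{L/(N\eta)}\langle w,\gamma_\alpha\rangle$ at these nodes and $w'_\alpha:=0$ elsewhere. Then $M(w,w')$ vanishes at these nodes. By \eqref{eqn:necessary}, \eqref{eqn:good_event} and $L\leq N$,
\begin{align*}
(1-\delta)\sum_{s\leq t}\langle\Sigma_sw,w\rangle-\norm{\Gamma_tw}^2\leq(1-2\delta)\norm{w}^2+\eta^{-1}\norm{\Gamma_tw}^2.
\end{align*}
With $C_0:=2(1+\eta^{-1})$, it follows that
\begin{align}
I-\sum_{s\leq t}\Sigma_s+C_0\Gamma_t^*\Gamma_t\geq\delta I\quad\text{for all }t.
\label{eqn:positivity}
\end{align}
Assume that the conclusion fails along a sequence $L\to\infty$. Then, with probability at least $1/2$, some set of fewer than $(v-\delta)L$ rows satisfies \eqref{eqn:positivity}. There are at most $2^{\Lambda L}$ sets of rows, so one deterministic set of this size satisfies \eqref{eqn:positivity} with probability at least $2^{-\Lambda L-1}$. Along a subsequence, its number of rows in slot $s$, divided by $L$, converges to some $k_s$. By Lemma \ref{lemma:resolvent}, the budget $k$ is admissible. But $\sum_sk_s\leq v-\delta$, which contradicts the definition of $v$.
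\end{proof}

\subsection{One level in the presence of noise}
\label{subsec:uniform}
For $c,\nu>0$, let $v(c,\nu)$ be the supremum of the values at noise $\nu$ of all $c$-uniform schedules on $[0,1]$, and let
\begin{align*}
V(c,\nu):=\inf_{\zeta>1}\frac{cF(\zeta)+\nu(\zeta-1)}{\log\zeta}.
\end{align*}
Both functions are homogeneous of degree one, and $V$ is concave and nondecreasing in each variable.

\begin{lemma}
\label{lemma:uniform}
If $0<\nu<c\lambda(\lambda-1)$, then $v(c,\nu)\geq V(c,\nu)$.
\end{lemma}
\begin{proof}
The quotient defining $V$ is the mean of $c\psi(\omega)+\nu\omega$ over $[1,\zeta]$ with respect to $\mathrm{d}\omega/\omega$. This strictly convex function decreases at $\omega=1$ and tends to infinity. So the infimum is attained at a unique $\zeta>1$, which is the larger root of $c\psi(\omega)+\nu\omega=V(c,\nu)$. In particular, $\zeta$ is continuous in $(c,\nu)$, and $V$ is continuously differentiable on the given region, with
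\begin{align}
\partial_cV=\frac{F(\zeta)}{\log\zeta},\qquad\partial_\nu V=\frac{\zeta-1}{\log\zeta}.
\label{eqn:envelope}
\end{align}
Let $y_*:=\lambda(\lambda-1)$ and $R(y):=\min\{1,v(1,y)/V(1,y)\}$ for $0<y<y_*$. A single slot shows that $v(1,y)\geq\min_{\omega>\ell}(\psi(\omega)+y\omega)>0$. This minimum tends to $\lambda+y_*$ as $y\uparrow y_*$, while $V(1,y)\leq\lambda+y$. Hence $R(y)\to1$ as $y\uparrow y_*$. We show that
\begin{align}
R(y)\geq(1-o(\delta))\inf\Big\{R(y'):\ \frac{y}{1-\delta}\leq y'\leq\frac{y+\delta\lambda}{1-\delta}\Big\}
\label{eqn:recursion}
\end{align}
as $\delta\to0$, uniformly for $y$ in compact subsets of $(0,y_*)$. Given $y<y_1<y_*$, we can apply \eqref{eqn:recursion} $O(1/\delta)$ times until the argument exceeds $y_1$. This gives $R(y)\geq\inf_{[y_1,y_*)}R$, and letting $y_1\uparrow y_*$ proves the lemma.

To prove \eqref{eqn:recursion}, let $R_0>0$ be smaller than the infimum in it. Let $\bar\rho:=V(1,y+\delta\lambda)$, and let $\bar z$ be the larger root of $(1-\delta)\psi(\omega)+y\omega=\bar\rho$. With $\zeta$ the minimiser at $(1,y)$, we have $\bar z\geq\zeta>1$, and $\bar z\to\zeta$ locally uniformly in $y$ as $\delta\to0$. Divide $[0,1]$ into $q$ equal blocks $J_1,\ldots,J_q$ and put
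\begin{align*}
\nu_j:=y+\frac{\delta\lambda}{1+\lambda(\bar z-1)(j-1)/q+\lambda\bar\rho/(qy)},\qquad\rho_j:=R_0V(1-\delta,\nu_j)\leq\bar\rho.
\end{align*}
On $J_j$ we place a $(1-\delta)$-uniform schedule with value at least $\rho_j/q$ at noise $\nu_j$. We add an outer class with mass $\delta$ and level $\lambda$. The result is $1$-uniform.

Let $k$ be admissible at noise $y$. Suppose that $\sum_{i\leq j}(\rho_i/q-k(J_i))>\bar\rho/q$ for some $j$, and take the first such $j$. Then $k(J_j)<\rho_j/q$, and the total budget of the first $j-1$ blocks is at most $(j-1)\bar\rho/q$. Consider any certificate at a slot in $J_j$. Since $\nu'\geq y$, Lemma \ref{lemma:blocks}(b) shows that the mean of $\omega$ over the first $j-1$ blocks is at most $\bar z$, and Lemma \ref{lemma:blocks}(a) gives $\omega(J_j)\leq\bar\rho/(qy)$. Thus $H_0$ is at most the denominator in the definition of $\nu_j$, and so $\nu'\geq\nu_j$. By Lemma \ref{lemma:blocks}(c), $k(J_j)\geq\rho_j/q$, which is a contradiction.

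Therefore $v(1,y)\geq(\sum_j\rho_j-\bar\rho)/q$. Letting $q\to\infty$ and using \eqref{eqn:envelope}, we obtain
\begin{align*}
\frac{v(1,y)}{R_0}&\geq\int_0^1V\Big(1-\delta,\,y+\frac{\delta\lambda}{1+\lambda(\bar z-1)\theta}\Big)\dd\theta\\
&=V(1,y)+\frac{\delta}{\log\zeta}\Big((\zeta-1)\frac{F(\bar z)}{\bar z-1}-F(\zeta)\Big)+o(\delta)=V(1,y)+o(\delta),
\end{align*}
locally uniformly in $y$. This is \eqref{eqn:recursion}.
\end{proof}

\subsection{A balanced pair of levels}
\label{subsec:pairs}
We now let a class of level below $1$ supply the noise. Its effect weakens as samples accumulate, and we compensate for this by increasing the density of the classes of level $\lambda$ over time.

\begin{lemma}
\label{lemma:pair}
Let $0<b<1<\lambda$, $z>1$ and $p,n>0$ satisfy
\begin{align}
p\psi_\lambda(z)+n\psi_b(z)=p\varphi_\lambda(z)+n\varphi_b(z).
\label{eqn:balanced}
\end{align}
There are schedules with mass at most $p$ at level $\lambda$, mass $n$ at level $b$ and no other classes, whose values at noise $0$ exceed any given number below the common value in \eqref{eqn:balanced}.
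\end{lemma}
\begin{proof}
Put
\begin{align*}
\tilde H:=1+(z-1)b,\qquad\tilde\nu:=\frac{nb}{\tilde H},\qquad\rho(c):=c\psi(z)+\tilde\nu z,
\end{align*}
so that $\rho(p)$ is the common value in \eqref{eqn:balanced}.

\emph{Step 1: an auxiliary root.} For $c,\nu>0$, let $g(\omega):=c\psi(\omega)+\nu\omega-\rho(c)$ on $(\ell,\infty)$. Let $w(c,\nu)$ be the larger root of $g$, if there is one, and let $\chi(c,\nu):=g'(w(c,\nu))$. With $Q:=c\ell/(z-\ell)+\tilde\nu z-\nu\ell$, a root exists exactly when $Q\geq2\sqrt{c\ell\nu}$, and solving the quadratic equation gives
\begin{align}
w=\ell+\frac{Q+\sqrt{Q^2-4c\ell\nu}}{2\nu},\qquad\frac{\nu}{\chi}=\frac12+\frac12\Big(1-\frac{4c\ell\nu}{Q^2}\Big)^{-1/2}.
\label{eqn:root}
\end{align}
The inequality $g(\omega)\leq0$ is equivalent to $\omega\leq\rho(c)\,(c/(\omega-\ell)+\nu)^{-1}$, and the right-hand side is jointly concave in $(\omega,1/\nu)$. Hence, on its domain, $w(c,\nu)$ is a concave and strictly increasing function of $1/\nu$.

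\emph{Step 2: the density $c(\nu)$.} Consider the function
\begin{align*}
c\mapsto\max_{1\leq\zeta\leq z}\frac{\rho(c)\log\zeta-cF(\zeta)}{\zeta-1},
\end{align*}
where the quotient is extended continuously to $\zeta=1$. Since $\psi$ is decreasing, the coefficient of $c$ in the quotient is negative for all $\zeta\in[1,z]$. So the function is continuous and decreases strictly from $\tilde\nu z>nb$ at $c=0$ to $-\infty$. For $\nu\in[\tilde\nu,nb]$, let $c(\nu)>0$ be the point at which it equals $\nu$. Then $c(\nu)$ is decreasing in $\nu$.

Let $c=c(\nu)$, let $\zeta_*$ be a maximiser, and put
\begin{align}
E(\zeta):=cF(\zeta)+\nu(\zeta-1)-\rho(c)\log\zeta,\quad\text{so that }\zeta E'(\zeta)=g(\zeta).
\label{eqn:E}
\end{align}
We have $E\geq0$ on $[1,z]$ and $E(\zeta_*)=0$. Moreover, $g(\zeta_*)=0$. For $\zeta_*=1$ this is the definition of $c(\nu)$, and for $1<\zeta_*<z$ it is the first-order condition. For $\zeta_*=z$, it follows from $E'(z)\leq0$ and $g(z)=(\nu-\tilde\nu)z\geq0$. As $E\geq0$ on at least one side of $\zeta_*$, also $g'(\zeta_*)\geq0$. Thus $\zeta_*$ is the larger root of $g$, and $E\geq0$ on $[1,\infty)$. In summary,
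\begin{align}
1\leq w(c(\nu),\nu)\leq z,\qquad E(w(c(\nu),\nu))=0,\qquad V(c(\nu),\nu)\geq\rho(c(\nu)).
\label{eqn:summary}
\end{align}
If $c(\nu)\lambda(\lambda-1)<\nu$, then $g$ is strictly increasing on $[1,\infty)$ and $g(1)\geq0$, so $w(c(\nu),\nu)=1$.

For $\nu=\tilde\nu$, the point $z$ is a root of $g$, and by \eqref{eqn:summary} it is the larger one when $c=c(\tilde\nu)$. Therefore
\begin{align}
c\ell\leq\tilde\nu(z-\ell)^2\quad\text{and}\quad w(c,\tilde\nu)=z\qquad\text{for }0<c\leq c(\tilde\nu).
\label{eqn:stable}
\end{align}
We deduce the following monotonicity property.
\begin{itemize}
\item[(M)] If $c'\leq c\leq c(\tilde\nu)$ and $w(c,\nu)$ exists, then $w(c',\nu)$ exists and $\chi(c,\nu)\leq\chi(c',\nu)\leq\nu$.
\end{itemize}
Indeed, $Q\geq2c\ell/(z-\ell)$ at $(c,\nu)$. For $\nu\leq\tilde\nu$ this follows from $\tilde\nu z-\nu\ell\geq\tilde\nu(z-\ell)$ and \eqref{eqn:stable}. For $\nu>\tilde\nu$ it follows from $Q\geq2\sqrt{c\ell\nu}$ and \eqref{eqn:stable}. The inequality says that the derivative of $Q/\sqrt c$ in $c$ is nonpositive, and it persists when $c$ decreases. Now (M) follows from \eqref{eqn:root}.

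\emph{Step 3: the lengths of the stages.} Let $N\in\mathbb{N}$ be large and $\eta:=\tilde H^{1/N}-1<1$. Put $\nu_j:=nb(1+\eta)^{-j}$, so that $\nu_0=nb$ and $\nu_N=\tilde\nu$. For $1\leq j\leq N$, let $c_j:=c(\nu_{j-1})$, $\rho_j:=\rho(c_j)$, $w_j(\nu):=w(c_j,\nu)$ and $\chi_j(\nu):=\chi(c_j,\nu)$. The $c_j$ increase with $j$, and $w_j(\nu)>1$ for $\nu<\nu_{j-1}$. We choose numbers $\theta_j\geq0$ successively so that
\begin{align*}
\Delta_j(\nu):=\sum_{i\leq j}\theta_i(w_i(\nu)-1)-\Big(\frac n\nu-\frac1b\Big)
\end{align*}
satisfies
\begin{align}
\Delta_j(\nu_j)=0\quad\text{and}\quad\Delta_j\leq0\text{ on }(0,\nu_j].
\label{eqn:Delta}
\end{align}
This holds for $j=0$. If it holds for $j-1$, then there is a unique $\theta_j\geq0$ with $\Delta_j(\nu_j)=0$. Since $\Delta_j(\nu_{j-1})\geq0$ and $\Delta_j$ is concave in $1/\nu$, \eqref{eqn:Delta} follows. Concavity and the monotonicity of the $w_i$ also give
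\begin{align}
0\leq\Delta_j(\nu)\leq\frac{n}{\nu_j}-\frac n\nu\leq\frac{n\eta}{\nu}\quad\text{for }\nu_j\leq\nu\leq\nu_{j-1}.
\label{eqn:Delta_small}
\end{align}
From $\Delta_N(\tilde\nu)=0$ and \eqref{eqn:stable} we obtain $\sum_j\theta_j=1$.

Next we compute $p':=\sum_j\theta_jc_j$. Let $E_j(\nu)$ denote \eqref{eqn:E} evaluated at $c=c_j$ and $\zeta=w_j(\nu)$. Then $E_j'(\nu)=w_j(\nu)-1$, and $E_j(\nu_{j-1})=0$ by \eqref{eqn:summary}. Hence
\begin{align*}
-\sum_j\theta_jE_j(\tilde\nu)=\sum_j\int_{\nu_j}^{\nu_{j-1}}\Big(\frac n\nu-\frac1b+\Delta_j(\nu)\Big)\dd\nu=n\log\tilde H-\tilde\nu(z-1)+\mathcal{E},
\end{align*}
where $0\leq\mathcal{E}\leq n\eta\log\tilde H$ by \eqref{eqn:Delta_small}. By \eqref{eqn:stable}, the left-hand side equals $\rho(p')\log z-p'F(z)-\tilde\nu(z-1)$. Condition \eqref{eqn:balanced} reads $\rho(p)\log z-pF(z)=n\log\tilde H$, so
\begin{align*}
(p-p')(F(z)-\psi(z)\log z)=\mathcal{E}.
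\end{align*}
The second factor is positive. Thus $p'\leq p$, and $p'\to p$ as $N\to\infty$.

\emph{Step 4: the schedule.} Divide $[0,1]$ into consecutive stages of lengths $\theta_j$, omitting any of length zero. The outer class has mass $n$ and level $b$. We distinguish two kinds of stage.
\begin{itemize}
\item Stage $j$ is `early' if $c_j\lambda(\lambda-1)<\nu_{j-1}$. It then forms one block, with one slot and one class of level $\lambda$ and mass $c_j\theta_j$. By Step 2, $\Delta_j(\nu_{j-1})=0$. So concavity, \eqref{eqn:Delta} and \eqref{eqn:Delta_small} give $\Delta_j(\nu)\leq n\eta/\nu$ wherever $\Delta_j$ is defined.
\item Otherwise stage $j$ is `late'. By Lemma \ref{lemma:uniform} and \eqref{eqn:summary}, $v(c_j,\nu_j)\geq\rho_j/(1+\eta)>(1-\eta)\rho_j$. We divide the stage into equal blocks $J$, each carrying a $c_j$-uniform schedule with value at least $(1-\eta)\rho_j\abs{J}$ at noise $\nu_j$. We take the blocks so short that $\rho_j\abs{J}\sqrt{1+1/\eta}<2n\eta$.
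\end{itemize}
The total mass at level $\lambda$ is $p'$.

\emph{Step 5: the value.} We claim that the value at noise $0$ is at least $(1-\eta)\rho(p')-2n\eta$. Letting $N\to\infty$ then proves the lemma.

Suppose that an admissible budget $k$ has a smaller total. For a block $J'$, let $\rho_{J'}$, $w_{J'}$ and $\chi_{J'}$ denote the quantities of its stage, and put $d(J'):=\rho_{J'}\abs{J'}-k(J')$. Let $J$ be the first block for which
\begin{align*}
\sum_{J'\leq J}\big((1-\eta)\rho_{J'}\abs{J'}-k(J')\big)>2n\eta,
\end{align*}
and let $j$ be its stage. Then $k(J)<(1-\eta)\rho_j\abs{J}$. Furthermore, every sum of $d(J')$ over consecutive blocks ending with $J$ is positive, and the sum over all $J'\leq J$ exceeds $2n\eta$.

Consider a certificate at a slot $t$ in $J$, and denote its effective noise by $\nu=nb/H_0$. Then
\begin{align}
\frac n\nu-\frac1b=\sum_{s\leq t}\abs{I_s}(\omega_s-1).
\label{eqn:outer}
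\end{align}
Suppose that $w_j(\nu)$ exists and $\chi_j(\nu)>0$. By (M), $1/\chi_{J'}(\nu)$ is at least $1/\nu$ and is nondecreasing along the blocks $J'\leq J$. Summation by parts gives
\begin{align}
\sum_{J'\leq J}\frac{d(J')}{\chi_{J'}(\nu)}>\frac{2n\eta}{\nu}.
\label{eqn:abel}
\end{align}
For every block $J'$ that is complete at slot $t$, Lemma \ref{lemma:blocks}(b) and the tangent line of $g$ at $w_{J'}(\nu)$ give
\begin{align}
\omega(J')\leq\abs{J'}w_{J'}(\nu)-\frac{d(J')}{\chi_{J'}(\nu)}.
\label{eqn:tangent}
\end{align}

Let stage $j$ be early. Then $J$ is a single slot and is complete. Since $d(J)>0$, Lemma \ref{lemma:blocks}(b) shows that $g$, with $c=c_j$, takes a negative value. So $w_j(\nu)$ exists and $\chi_j(\nu)>0$. Combining \eqref{eqn:outer}, \eqref{eqn:abel} and \eqref{eqn:tangent} gives $\Delta_j(\nu)>2n\eta/\nu$, which contradicts Step 4.

Let stage $j$ be late, and suppose that $\nu\leq\nu_j$. For $c=c_j$ we have $4c\ell\nu/Q^2\leq1$ at $\nu_{j-1}$, and $Q$ decreases with $\nu$. So $4c\ell\nu/Q^2\leq(1+\eta)^{-1}$ at the present $\nu$, and \eqref{eqn:root} gives $\nu/\chi_j(\nu)\leq\sqrt{1+1/\eta}$. By Lemma \ref{lemma:blocks}(a),
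\begin{align*}
\omega(J)\leq\frac{k(J)}{\nu}\leq\frac{\rho_j\abs{J}-d(J)}{\chi_j(\nu)}<\frac{2n\eta}{\nu}-\frac{d(J)}{\chi_j(\nu)}.
\end{align*}
We combine this with \eqref{eqn:outer}, with \eqref{eqn:abel} and with \eqref{eqn:tangent} for $J'<J$. Since $w_j(\nu)\geq1$, we find
\begin{align*}
\frac n\nu-\frac1b<\sum_{J'<J}\abs{J'}(w_{J'}(\nu)-1)\leq\sum_{i\leq j}\theta_i(w_i(\nu)-1),
\end{align*}
which contradicts \eqref{eqn:Delta}. Hence all certificates at slots in $J$ have effective noise greater than $\nu_j$. Lemma \ref{lemma:blocks}(c) gives $k(J)\geq(1-\eta)\rho_j\abs{J}$, which contradicts the choice of $J$.
\end{proof}

\subsection{General profiles}
\begin{proof}[Proof of Theorem \ref{thm:sharp}]
It remains to prove the lower bound. We first reduce to finitely many levels. For $N\in\mathbb{N}$, let $f_N(y):=(1-4\delta_N)f(2^{-N}\lceil2^Ny\rceil)$ for $y\leq N$ and $f_N(y):=0$ for $y>N$. Here $\delta_N\in(0,1/4)$ decreases to $0$ and is chosen so that $f_N$ does not take the value $1$. Then $f_N\uparrow f$ almost everywhere.

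The functions $z\mapsto\int\varphi_{f_N(y)}(z)\dd y$ extend continuously to $z=\infty$, where they equal $N$, and they increase with $N$. Since $f(0+)>1$, for large $N$ they are infinite on a fixed interval $(0,z_0]$. By monotone convergence and compactness of $[z_0,\infty]$, their infima converge to the right-hand side of \eqref{eqn:sharp}.

Fix a large $N$. Append to $f_N$ one more step of length $1$, whose height is positive but so small that the resulting step function $f_0$ is nonincreasing, satisfies $f_0\leq(1-4\delta_N)f$, and has levels $\lambda_i\neq1$ and step lengths $\pi_i$ with $\sum_i\pi_i\log\lambda_i<0$. This does not decrease the infimum. Put
\begin{align*}
\Phi(z):=\sum_i\pi_i\varphi_{\lambda_i}(z),\qquad\Psi(z):=\sum_i\pi_i\psi_{\lambda_i}(z).
\end{align*}
We claim that there are schedules with profile at most $f_0$ whose values at noise $0$ exceed any given number below $\inf\Phi$.

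Suppose first that $\Psi'(1)\geq0$. Every term of
\begin{align*}
z^2\Psi'(z)=\sum_i\pi_i\frac{\lambda_i(1-\lambda_i)}{(\lambda_i+(1-\lambda_i)/z)^2}
\end{align*}
is nondecreasing in $z\geq1$, so $\Psi$ is nondecreasing on $[1,\infty)$. The schedule with a single slot and these classes has value $\inf\Psi=\inf_{z\leq1}\Psi\geq\inf\Phi$.

Suppose next that $\Psi'(1)<0$. For $z>1$, $\Phi(z)$ is the mean of $\Psi$ over $[1,z]$ with respect to $\mathrm{d}u/u$, so $\Phi$ initially decreases. As $z\to\infty$, we have $\Phi(z)=\sum_i\pi_i+(\sum_i\pi_i\log\lambda_i+o(1))/\log z$, which approaches its limit from below. Hence $\Phi$ has a critical point $z>1$, and there $\Psi(z)=\Phi(z)$. The difference $\psi_{\lambda_i}(z)-\varphi_{\lambda_i}(z)$ is negative if $\lambda_i>1$ and positive if $\lambda_i<1$. We can therefore split the masses into finitely many pairs that satisfy \eqref{eqn:balanced}. We apply Lemma \ref{lemma:pair} to each pair and place the schedules one after the other. Their values add up to at least any given number below $\Phi(z)$, which proves the claim.

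Finally, apply Lemma \ref{lemma:transfer} to such a schedule, with $\delta=\delta_N$ and $\eta=\delta f(\Lambda)>0$. For $j\leq\Lambda L$, the matrix $M/\sqrt{1-2\delta}$ has squared singular values at most
\begin{align*}
\frac{(1+\delta)(1-4\delta)+\delta}{1-2\delta}f(j/L)\leq f(j/L),
\end{align*}
and all later ones vanish. Thus $\liminf_{L\to\infty}r_f(L)/L\geq\inf\Phi-\delta_N$. Letting $N\to\infty$ completes the proof.
\end{proof}

\section{Application in Kernel Approximation and Signal Processing}
\label{sec:applications}
Let $\HH$ be a separable RKHS on $K$ with measurable kernel $\mathsf{k}$ and finite trace $\int\mathsf{k}(\alpha,\alpha)\dd\mu(\alpha)$. With $m(\alpha):=\mathsf{k}(\cdot,\alpha)$, the operator $M$ is the embedding of $\HH$ into $L^2(K)$. Corollary \ref{cor:power} with $\eps=(\kappa_\beta/r)^\beta$ gives the following.

\begin{corollary}
Suppose that the singular values of the embedding satisfy $\sigma_j\leq Cj^{-\beta}$ with $\beta>1/2$. For every measurable $\tau:K\to\R$ and every $r\geq1$, there are at most $r$ nodes $\alpha_i$, and functions $u_i$ vanishing on $\{\tau<\tau(\alpha_i)\}$, such that
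\begin{align*}
\Big\|h-\sum_ih(\alpha_i)u_i\Big\|_{L^2(K)}\leq C\Big(\frac{\kappa_\beta}{r}\Big)^\beta\norm{h}_{\HH},\qquad h\in\HH.
\end{align*}
\end{corollary}
Thus extrapolation along any ordering of the domain achieves the polynomial order that is obtained for noncausal recovery in \cite{DKU}.

We now return to the setting of \cite[Section 6]{CL}. Let $(\Omega,\mathcal{F},\mathbb{P})$ be a countably generated probability space, and let $x$ be a jointly measurable real random signal on $K$ with $\mathbb{E}\norm{x}_{L^2(K)}^2<\infty$ and uncentred covariance $C_x$. When $x$ itself is observed and all weights are identities, the optimal rank-$r$ filter has mean square error $\sum_{j>r}\sigma_j(C_x)$. The real-time version of this task is the following.

\begin{problem}
Find nodes $\alpha_1,\ldots,\alpha_r$, and functions $u_i$ vanishing on $\{\tau<\tau(\alpha_i)\}$, for which $\hat x:=\sum_ix(\alpha_i)u_i$ is close to $x$.
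\end{problem}

\begin{proposition}
\label{prop:signal}
For every $\eps>0$ there is such an estimator with $r\leq\log_2\det(I+3\eps^{-2}C_x)$ nodes that satisfies both
\begin{align*}
\sup_{\norm{u}\leq1}\mathbb{E}\langle x-\hat x,u\rangle^2\leq\eps^2\quad\text{and}\quad\mathbb{E}\norm{x-\hat x}^2\leq\eps^2(r+1)\log2.
\end{align*}
\end{proposition}
\begin{proof}
Take $\HH=L^2(\Omega)$ and $m(\alpha)=x(\alpha)$, discarding the null set on which $x(\alpha)\notin\HH$. Then $MM^*=C_x$, and the two errors are $\norm{M-X}^2$ and $\norm{M-X}_{L_2}^2$. We may assume $\eps=1$ and \eqref{eqn:continuous}.

We follow the proof of Lemma \ref{lemma:selection} with $z_1=1$ and $z_2=4$, but we let $t^*$ be the first time at which $D_1(W,t^*)=D_1(W,t)/2$, and we stop if there is none. The right-hand side of the first line of \eqref{eqn:averages} is then halved, so each node reduces $\Theta$ by a factor of at least $2$. This gives the bound on $r$. Since $D_1(W_i,t_{i+1})\geq D_1(W_i,t_i)/2$ for all $i$, Lemma \ref{lemma:reconstruction} gives both error bounds.
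\end{proof}

If $\sigma_j(C_x)\leq j^{-2\beta}$ with $\beta>1/2$, then the number of nodes in Proposition \ref{prop:signal} is $O(\eps^{-1/\beta})$. So $r$ causal samples give a mean square error of order at most $r^{1-2\beta}$. When $\sigma_j(C_x)=j^{-2\beta}$, this is the order of the optimal filter of \cite{CL}. No stationarity, Markov property or Gaussianity is needed.

\section{Conclusion}
We have studied rank-constrained approximations that use only point samples and respect a time ordering. Theorem \ref{thm:main} bounds the number of samples by a determinant formula that is valid for every Hilbert--Schmidt operator and every ordering. Theorem \ref{thm:sharp} shows that the formula is the asymptotically exact worst case for positive spectral profiles. For $\sigma_j\leq j^{-\beta}$ with $\beta>1/2$, it yields the exact constant $\kappa_\beta$.

The optimality statement is asymptotic and concerns the worst operator below a given profile. A particular operator may need fewer samples, and we have not determined the worst case for every finite list of singular values. The best constant in the Hilbert--Schmidt norm is also left open.

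\appendix
\section{Elements from Functional Analysis and Probability}
\label{sec:elements}
For Fredholm determinants we refer to \cite[Chapters 3 and 5]{Simon}. Let $A$ be self-adjoint with $A-I$ trace-class. Then $\det A$ is the product of the eigenvalues of $A$. It is continuous in the trace norm $\norm{\cdot}_{L_1}$, and $0\leq A\leq A'$ implies $\det A\leq\det A'$. If $A$ is positive definite, $B$ is self-adjoint and small in trace norm, and $v\neq0$, then
\begin{align}
\log\det(A+B)&=\log\det A+\tr(A^{-1}B)+O(\norm{A^{-1}}^2\norm{B}_{L_1}^2),
\label{eqn:det_expansion}\\
\norm{v}^2\det A_{v^\perp}&=\langle A^{-1}v,v\rangle\det A.
\label{eqn:cramer}
\end{align}

We use two facts about Gaussian vectors. If $Z$ is an $N\times d$ matrix with independent standard Gaussian entries, $N\geq d$ and $u>0$, then by \cite[Theorem II.13]{DS},
\begin{align}
\mathbb{P}\big(\abs{\sigma_j(Z)-\sqrt N}\leq\sqrt d+u\text{ for all }j\leq d\big)\geq1-2e^{-u^2/2}.
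\label{eqn:wishart}
\end{align}
If $\xi$ is a standard Gaussian vector and $\mathcal{A}$ is a Borel set, then by \cite{Mau},
\begin{align}
\mathbb{P}(\xi\in\mathcal{A})\,\mathbb{P}(\operatorname{dist}(\xi,\mathcal{A})>u)\leq e^{-u^2/4}.
\label{eqn:concentration}
\end{align}

\section{Proofs of results}
\label{sec:proofs}
\begin{proof}[Proof of Lemma \ref{lemma:continuous}]
Let $\mathcal{T}(t):=\tr G_t$, which is the distribution function of $\tau$ under the finite measure $\norm{m}^2\mu$. On $K\times[0,1]$, with the product of $\mu$ and the Lebesgue measure, put $\tilde m(\alpha,\xi):=m(\alpha)$ and
\begin{align*}
\tilde\tau(\alpha,\xi):=(1-\xi)\mathcal{T}(\tau(\alpha)-)+\xi\mathcal{T}(\tau(\alpha)).
\end{align*}
The law of $\tilde\tau$ under $\norm{m}^2\mu\otimes\mathrm{d}\xi$ is the Lebesgue measure on $[0,T]$, which is \eqref{eqn:continuous}.

Let a causal sampling operator for $\tilde M$ have nodes $(\alpha_i,\xi_i)$ and functions $\tilde u_i$. We may set $\tilde u_i=0$ where $m=0$, as this does not increase the error. If $\tau(\alpha)<\tau(\alpha_i)$, then $\tilde\tau(\alpha,\xi)\leq\tilde\tau(\alpha_i,\xi_i)$, and equality holds only on a null subset of $\{m\neq0\}$. Hence $u_i:=\int_0^1\tilde u_i(\cdot,\xi)\dd\xi$ vanishes almost everywhere on $\{\tau<\tau(\alpha_i)\}$. Averaging over $\xi$ is a contraction from $L^2(K\times[0,1])$ to $L^2(K)$ and maps $\tilde Mh$ to $Mh$, so neither error increases.
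\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:resolvent}]
Put $B:=I-\sum_{s\leq t}\Sigma_s=\sum_iB_iP_i$, where $B_i:=1-\sum_{s\leq t}a_{is}$. The matrix $\Gamma$ is a linear image of a standard Gaussian vector, under a map whose Lipschitz constant into the Frobenius norm is $O(L^{-1/2})$. By \eqref{eqn:concentration} and the hypothesis, with probability tending to $1$ there is a matrix $\Gamma'$ with $B+C_0\Gamma'^*\Gamma'\geq\delta I$ and $\norm{\Gamma-\Gamma'}_{L_2}\leq C_1$, where $C_1$ does not depend on $L$.

For $\eta>0$, the matrix $\Gamma-\Gamma'$ has norm at most $\eta$ on a subspace of codimension at most $C_1^2/\eta^2$. Let $w$ be a unit vector in this subspace. If $C_0\norm{\Gamma w}^2\geq\norm{B}+\delta$, then $\langle Yw,w\rangle\geq\delta$. Otherwise $\norm{\Gamma w}$ is bounded by a constant, so $\norm{\Gamma'w}^2\leq\norm{\Gamma w}^2+O(\eta)$. For a small fixed $\eta$ we thus have $\langle Yw,w\rangle\geq\delta/2$ in both cases. Consequently, with probability tending to $1$, $Y$ has only $O(1)$ eigenvalues below $\delta/2$.

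The measures $\mathcal{B}\mapsto L^{-1}\mathbb{E}\tr(P_i\mathbf{1}_{\mathcal{B}}(Y))$ on $\R$ are tight, because $Y\geq-\norm{B}I$ and $\mathbb{E}\tr Y=O(L)$. Along a subsequence they converge weakly to measures $\mathfrak{m}_i$ of mass $\pi_i$, supported in $[\delta/2,\infty)$. Let $x_i(\zeta):=\int(y-\zeta)^{-1}\dd\mathfrak{m}_i(y)$.

Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Let $R:=(Y-\zeta)^{-1}$, and let $R_\gamma$ be the same resolvent with the row $\gamma$ removed from $\Gamma$. The difference $R-R_\gamma$ has rank at most one and norm at most $2/\operatorname{Im}\zeta$. By the Efron--Stein inequality, $L^{-1}\tr(P_iR)$ has variance $O(1/L)$, so it converges to $x_i(\zeta)$ in probability, and so does $L^{-1}\tr(P_iR_\gamma)$. A row $\gamma$ of type $s$ is independent of $R_\gamma$, and hence $\gamma^\top R_\gamma P_i\gamma\to a_{is}x_i(\zeta)$ in probability. By the Sherman--Morrison formula,
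\begin{align*}
C_0\gamma^\top RP_i\gamma=\frac{\gamma^\top R_\gamma P_i\gamma}{C_0^{-1}+\gamma^\top R_\gamma\gamma}\longrightarrow\frac{a_{is}x_i(\zeta)}{C_0^{-1}+\sum_ja_{js}x_j(\zeta)}
\end{align*}
in probability. The last denominator is nonzero, since $\operatorname{Im}x_j(\zeta)>0$. The left-hand side is bounded by $C_0\norm{\gamma}^2/\operatorname{Im}\zeta$, so its expectation converges as well. Taking expectations in $\tr(P_i(Y-\zeta)R)=\lfloor\pi_iL\rfloor$ and dividing by $L$ gives
\begin{align*}
\pi_i=(B_i-\zeta)x_i(\zeta)+\sum_{s\leq t}\frac{k_sa_{is}x_i(\zeta)}{C_0^{-1}+\sum_ja_{js}x_j(\zeta)}.
\end{align*}
Now let $\zeta\to0$. We have $x_i(0)\in(0,\infty)$ because of the supports of the $\mathfrak{m}_i$. With $\omega_s:=k_s/(C_0^{-1}+\sum_ja_{js}x_j(0))$, the equation becomes $H_i=\pi_i/x_i(0)>0$. Therefore $k_s\geq\omega_s\sum_j\pi_ja_{js}/H_j$, and $\omega$ is a certificate.
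\end{proof}

\begin{thebibliography}{99}
\bibitem{Arv} W.~Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20:208--233, 1975.
\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012.
\bibitem{BGKL} C.~Boutsidis, D.~Garber, Z.~Karnin and E.~Liberty. Online principal components analysis. In \emph{Proc. SODA}, 2015.
\bibit{CL} G.~Carere and H.~C. Lie. Generalised rank-constrained approximations of Hilbert--Schmidt operators on separable Hilbert spaces and applications. arXiv:2408.05104, 2024.
\bibitem{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg and M.~Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.
\bibitem{CMP} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. arXiv:1604.05448, 2016.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, pages 317--366. North-Holland, 2001.
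\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2:225--247, 2006.
\bibitem{DKU} M.~Dolbeault, D.~Krieg and M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.}, 63:113--134, 2023.
\bibitem{FT} S.~Friedland and A.~Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.}, 29:656--659, 2007.
\bibitem{GZ} A.~Guionnet and O.~Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.}, 5:119--136, 2000.
\bibitem{HSK} B.~Hassibi, A.~H. Sayed and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem{HKNV} A.~Hinrichs, D.~Krieg, E.~Novak and J.~Vyb\'iral. Lower bounds for integration and recovery in $L_2$. \emph{J. Complexity}, 72:101662, 2022.
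\bibitem{Horn} A.~Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.}, 5:4--7, 1954.
\bibitem{JHL} Y.~Jiang, W.~W. Hager and J.~Li. The geometric mean decomposition. \emph{Linear Algebra Appl.}, 396:373--384, 2005.
\bibitem{KU} D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.}, 21:1141--1151, 2021.
\bibitem{Mac} O.~Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.}, 7:83--122, 1975.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.
\bibitem{Mau} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1:188--197, 1991.
\bibitem{MEP} T.~Michaeli, Y.~C. Eldar and V.~Pohl. Causal signal recovery from U-invariant samples. In \emph{Proc. IEEE ICASSP}, 2010.
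\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54:175--192, 1995.
\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}, second edition. American Mathematical Society, 2005.
\bibitem{Son} D.~Sondermann. Best approximate solutions to matrix equations under rank restrictions. \emph{Statistische Hefte}, 27:57--66, 1986.
\bibitem{SR} K.~C. Sou and A.~Rantzer. On generalized matrix approximation problem in the spectral norm. \emph{Linear Algebra Appl.}, 436:2331--2341, 2012.
\bibitem{TH} A.~Torokhti and P.~Howlett. \emph{Computational Methods for Modelling of Nonlinear Systems}. Elsevier, 2007.
\end{thebibliography}
\end{document}
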